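\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\lrbr}[1]{\left\lbrace #1\right\rbrace}
\newcommand{\T}{^{\mathsf T}}
\def\eps{\varepsilon}
\def\a{\mathbf a}\def\c{\mathbf c}\def\e{\mathbf e}\def\oo{\mathbf o}\def\p{\mathbf p}
\def\t{\mathbf t}\def\u{\mathbf u}\def\v{\mathbf v}\def\w{\mathbf w}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\om{{\bm\omega}}\def\et{{\bm\eta}}\def\bxi{{\bm\xi}}\def\ggl{{\bm\lambda}}
\def\bal{{\bm\alpha}}\def\bbe{{\bm\beta}}\def\bsi{{\bm\sigma}}
\def\Ab{\mathsf A}\def\Bb{\mathsf B}\def\Cb{\mathsf C}\def\Db{\mathsf D}
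\def\Nb{\mathsf N}\def\Rb{\mathsf R}\def\Sb{\mathsf S}\def\Ub{\mathsf U}
\def\Wb{\mathsf W}\def\Xb{\mathsf X}
\def\BB{\mathcal B}\def\CC{\mathcal C}\def\EE{\mathcal E}\def\FF{\mathcal F}
\def\KK{\mathcal K}\def\LL{\mathcal L}\def\MM{\mathcal M}\def\SS{\mathcal S}
\def\UU{\mathcal U}\def\VV{\mathcal V}\def\WW{\mathcal W}\def\XX{\mathcal X}\def\ZZ{\mathcal Z}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\saff}{s_{\mathrm{aff}}}
\newcommand{\scvx}{s_{\mathrm{cvx}}}
\newcommand{\squad}{s_{\mathrm{quad}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Semidefinite models for underestimators of optimal\\ value functions of all-quadratic problems:\\ size bounds with a nearly sharp exponent}
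\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benders-type methods for a nonconvex all-quadratic problem (QCQP) rely on affine or quadratic underestimators of an optimal value function $\phi$. Gabl and Bomze describe these by a set-copositive constraint, which is intractable in general. We ask how large a semidefinite program has to be in order to take its place. The program must produce only underestimators and, up to a vertical shift by $\eps$, all those with bounded linear and quadratic coefficients. Its size is the dimension of its cone. For every QCQP with compact feasible set, size $O(\eps^{-d/4})$ suffices, where $d$ is the dimension of the domain of $\phi$ and the constant depends on the instance. For every $d>24$, an explicit instance requires size $\Omega(\eps^{6-d/4})$, even for affine underestimators. The worst-case exponent is therefore $d/4$ up to an additive constant. Further, for every large number $n_x$ of first-stage variables, an instance with $O(n_x)$ variables and constraints requires size $\eps^{-cn_x}$ for all small $\eps$, where $c>0$ is absolute. The same bound holds for approximating its convex envelope, and for the convex quadratic underestimators of a related jointly convex QCQP. These results strengthen Scheiderer's theorem on convex semialgebraic sets without an exact semidefinite lift: for some fixed such sets, the size of every approximate lift grows like a power of $1/\eps$.
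\end{abstract}

\section{Introduction}

Decomposition methods treat an optimization problem in the two-stage form
\begin{align}\label{eqn:TwoStage}
\inf_{\x\in\R^{n_x}}\lrbr{f_0(\x)+\phi(\x)},\qquad
\phi(\x)\coloneqq\inf_{\y\in\R^{n_y}}\lrbr{f(\x,\y)\colon(\x,\y)\in\FF},
\end{align}
and replace the optimal value function $\phi$ by simple underestimators, also called cuts. We consider the case where $f$ is quadratic and $\FF$ is described by quadratic constraints, so that the inner problem is a possibly nonconvex QCQP.

For this case, Gabl and Bomze \cite{GB} show that copositive duality supplies the cuts. Suppose that $\FF$ is compact and that the QCQP has a completely positive reformulation. Then one parametrization of it gives the convex envelope of $\phi$ together with affine underestimators, and a second one gives all quadratic underestimators, at least in the limit \cite[Theorems 6--8]{GB}. In both cases the cuts are read off from a single conic feasible set which does not depend on $\x$. The cone is set-copositive, however, and they leave open how to search this set efficiently, in particular for convex quadratic cuts.

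The usual response to an intractable cone is a linear or semidefinite approximation. One may hope that a good choice of auxiliary variables makes high accuracy cheap, as it does for the second-order cone, which has polyhedral $\eps$-approximations of size logarithmic in $1/\eps$ \cite{BN}. In this text we determine how much any semidefinite approximation can achieve in the worst case. We call a set of underestimators of $\phi$ a \emph{model} if it is an affine image of the feasible set of a semidefinite program, and we measure its size by the dimension of the cone. The model is \emph{$\eps$-accurate} if it contains $q-\eps$ for every underestimator $q$ of the desired type whose linear and quadratic coefficients lie in $[-1,1]$. For compact $\FF$ we prove the following.
\begin{itemize}
\item If the effective domain of $\phi$ has dimension $d$, then the quadratic underestimators have an $\eps$-accurate model of size $O(\eps^{-d/4})$, with a constant that depends on the instance (Theorem~\ref{thm:Upper}). No smoothness or constraint qualification is needed.

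\item The exponent is optimal up to an additive constant. For each $d>24$ we give an explicit instance, with $O(d^4)$ variables, for which the affine underestimators alone require size $\Omega(\eps^{6-d/4})$ (Theorem~\ref{thm:Sharp}).

\item The exponent can also be linear in the number of variables. For all large $n_x$ there is an instance with $O(n_x)$ variables and constraints whose affine underestimators, and whose convex envelope, require size $\eps^{-cn_x}$ for all $\eps\le\eps_0$. Here $c$ and $\eps_0$ are absolute constants. For a related jointly convex QCQP, the affine underestimators have an exact model of size $O(n_x)$, while the convex quadratic ones require size $\eps^{-cn_x}$ (Theorem~\ref{thm:Linking}).

\item The bounds carry over to outer approximations of convex hulls of compact semialgebraic sets (Corollary~\ref{cor:Hulls}).
\end{itemize}
The lower bounds use no complexity assumption, and the model may depend arbitrarily on the instance and on $\eps$. They concern one model that serves all cuts, as the copositive dual does. They do not restrict algorithms that build a new approximation for each query.

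\subsection{Relation to prior work}

Scheiderer \cite{Sch} proved that some convex semialgebraic sets have no exact semidefinite lift, disproving a conjecture of Helton and Nie. Fawzi \cite{Faw} did the same for the set of separable states, and Bodirsky, Kummer and Thom \cite{BKT} for the copositive cone of order at least five. These theorems give no rate for approximate lifts. From \cite{Sch} we take the idea of testing a lift on translated and rescaled copies of a nonnegative polynomial that is not a sum of squares.

Quantitative lower bounds for explicit sets go back to Lee, Raghavendra and Steurer \cite{LRS}, who transfer degree bounds for sums of squares to arbitrary lifts; see \cite{KMR} for linear programs. Nearly exponential and exponential bounds for combinatorial problems have appeared recently \cite{KL,BI}. Closest to our question is the work of Gharibian, Hecht and Rudolph \cite{GHR}. For separable states of large local dimension $k$ and small $\eps$, they obtain the bound $k^{c_\vartheta\min\{\eps^{-1/3},k^\vartheta\}}$ for any $0<\vartheta<2/7$. These bounds grow with the dimension, but they stay bounded when the set is fixed and $\eps\to0$. We are not aware of an earlier lower bound that is a power of $1/\eps$ for a fixed semialgebraic set. Proposition~\ref{prop:Transfer} below is a transfer result in the tradition of \cite{LRS}, and we claim no priority for the matrix manipulations in its proof. Its purpose here is to transfer through incidences of points and affine subspaces of a fixed real space, so that it becomes stronger as the scale shrinks.

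As for upper bounds, Dudley's theorem \cite{Dud} approximates a convex body with $d$-dimensional boundary by a polytope with $O(\eps^{-d/2})$ facets. The quadratic convergence rate of the Schm\"udgen hierarchy on the $d$-cube \cite{LS} leads to matrices of order $O(\eps^{-d/2})$. Our construction rests on a polynomial counterpart of the Fefferman--Phong theorem \cite{FP}, by which a nonnegative function with bounded derivatives up to order four is a sum of squares of $C^{1,1}$ functions. Sums of squares for quartically regularized cubics are also studied in \cite{ZC}. The quartic behind Theorem~\ref{thm:Sharp} is known not to be a sum of squares from the theory of isoparametric hypersurfaces \cite{GT,Sol}.

\section{Preliminaries, definitions, and notation}

We largely follow the notation of \cite{GB}. Matrices are sans-serif capitals and vectors are boldface. The vectors $\oo$ and $\e$ consist of zeros and ones, $\e_i$ is a canonical basis vector, and $\irg{i}{j}\coloneqq\lrbr{i,\dots,j}$. We write $\SS^r_+$ for the cone of positive semidefinite (psd) matrices of order $r$, $\Ab\bullet\Bb=\Tr(\Ab\T\Bb)$ for the Frobenius product and $\|\cdot\|_F$ for its norm. An unmarked norm of a vector is Euclidean. The convex envelope of $\phi$ is $\conv\phi$.

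\subsection{Semidefinite optimization prerequisites}

A \emph{semidefinite cone} is a product $\KK=\SS_+^{r_1}\times\dots\times\SS_+^{r_k}$, regarded as a set of block diagonal matrices. Its dimension is $\sum_jr_j(r_j+1)/2$. A subset $\EE$ of a finite-dimensional space has a \emph{lift of size $s$} if
\begin{align*}
\EE=\lrbr{\pi(\ggl)\colon\ggl\in\R^l,\ \LL(\ggl)\in\KK}
\end{align*}
for affine maps $\pi,\LL$ and a semidefinite cone $\KK$ of dimension at most $s$. Free variables and linear equations are not counted, so affine images and preimages do not increase the size. Since $\dim\KK\le(\sum_jr_j)^2$, our lower bounds hold for the total order $\sum_jr_j$ with half the exponent.

A function $S(a,b)$ on a product of two sets is \emph{$s$-factorable} if $S(a,b)=\Ab(a)\bullet\Bb(b)$ for maps $\Ab,\Bb$ into a semidefinite cone of dimension at most $s$. Let $\EE^+$ be the set of affine functions that are nonnegative on $\EE$. The next statement is a form of the factorization theorem of \cite{GPT}.

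\begin{prop}\label{prop:Factor}
If $\EE\neq\emptyset$ has a lift of size $s$, then $\EE^+$ has a lift of size $s+1$, and $(\p,\ell)\mapsto\ell(\p)$ is $(s+1)$-factorable on $\EE\times\EE^+$.
\end{prop}
\begin{proof}
Restrict $\ggl$ to the affine hull of the feasible set, and compress each block to its range at a relative interior point of that set. This leaves the feasible set unchanged and creates a Slater point. By conic duality, $\ell\in\EE^+$ if and only if $\ell(\pi(\ggl))=\LL(\ggl)\bullet\Bb+\beta$ identically in $\ggl$ for some $(\Bb,\beta)\in\KK\times\R_+$. This is a lift of $\EE^+$. Choosing one pair $(\Bb,\beta)$ for each $\ell$ and one feasible $\ggl$ for each $\p$ gives the factorization.
\end{proof}

We also need to control the norms of the factors. The following variant of the rescaling in \cite{BDP} takes the block structure into account.

\begin{prop}\label{prop:Rescale}
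Let $a$ and $b$ be independent random elements of finite sets, each value having positive probability. If $S(a,b)$ is $s$-factorable and $S\le\Delta$, then it has a factorization by psd matrices with $\E\|\Ab(a)\|_F^2\le\Delta^2$ and $\E\|\Bb(b)\|_F^2\le2s$.
\end{prop}
\begin{proof}
Consider one block, call its factors $\Ab,\Bb$, and put $\mu\coloneqq\E[\Ab\bullet\Bb]$. Compress both factors to the range of $\E\Bb$, and let $r$ be the resulting order. Let $\Bb_0$ maximize the determinant over the convex hull of the values of $\Bb$. First-order optimality gives $\Tr(\Bb_0^{-1}\Bb)\le r$. After a congruence on $\Bb$ and the dual congruence on $\Ab$, we may assume that $\Bb_0$ is the identity. Then $\Tr\Bb\le r$ and $\Tr\Ab=\Ab\bullet\Bb_0\le\Delta$, so that $\Bb^2\preceq r\Bb$ and $\Ab^2\preceq\Delta\Ab$.

With $\Xb\coloneqq(\E\Bb)^{1/2}$, replace the factors by $\Xb^{1/2}\Ab\Xb^{1/2}$ and $\Xb^{-1/2}\Bb\Xb^{-1/2}$. By the Cauchy--Schwarz inequality, their expected squared norms are
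\begin{align*}
\E\Tr(\Xb\Ab\Xb\Ab)\le\E\Tr(\Xb^2\Ab^2)\le\Delta\mu,\qquad
\E\Tr(\Xb^{-1}\Bb\Xb^{-1}\Bb)\le\E\Tr(\Xb^{-2}\Bb^2)\le r^2.
\end{align*}
Summed over the blocks, the numbers $\mu$ give at most $\Delta$ and the numbers $r^2$ give at most $2s$.
\end{proof}

\subsection{Models and main assumption}

All instances of \eqref{eqn:TwoStage} in this text satisfy the following assumption.

\begin{asm}\label{asm:Compact}
The function $f$ is quadratic, and $\FF$ is a nonempty compact set described by finitely many quadratic equations and inequalities.
\end{asm}

Then $\dom\phi=\lrbr{\x\colon\phi(\x)<\infty}$ is a compact semialgebraic set, on which $\phi$ is bounded and semialgebraic. A quadratic function $q(\x)=\nu+\w\T\x+\x\T\Wb\x$, with $\Wb$ symmetric, is an \emph{underestimator} if $q\le\phi$. It is \emph{normalized} if all entries of $\w$ and $\Wb$ lie in $[-1,1]$.

A \emph{model of size $s$} is a set $\MM$ of quadratic underestimators that has a lift of size $s$. For instance, replacing the set-copositive cone in \cite[Theorem 8]{GB} by any subcone with a lift produces a model. We let $\saff(\phi,\eps)$ be the least size of a model that contains $q-\eps$ for every normalized affine underestimator $q$. The numbers $\scvx(\phi,\eps)$ and $\squad(\phi,\eps)$ are defined in the same way for convex quadratic and for all quadratic underestimators. Thus
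\begin{align*}
\saff(\phi,\eps)\le\scvx(\phi,\eps)\le\squad(\phi,\eps).
\end{align*}
If $-f_0$ is normalized and of the relevant type, such a model determines the optimal value of \eqref{eqn:TwoStage} within $\eps$, through the semidefinite program $\sup\lrbr{\nu\colon\nu-f_0\in\MM}$.

\begin{prop}\label{prop:Slack}
Consider the function $\phi(\x)-q(\x)+\eps$ of a point $\x\in\dom\phi$ and a normalized underestimator $q$.
\begin{enumerate}
\item For affine $q$ it is $(\saff(\phi,\eps)+1)$-factorable, and for convex $q$ it is $(\scvx(\phi,\eps)+1)$-factorable.
\item If $\conv\phi-\eps\le\psi\le\phi$ on $\R^{n_x}$ and $\epi\psi$ has a lift of size $s$, then for affine $q$ it is $(s+1)$-factorable.
\end{enumerate}
\end{prop}
\begin{proof}
We apply Proposition~\ref{prop:Factor}. In the first case $q-\eps\in\MM$, and $q'\mapsto\phi(\x)-q'(\x)$ belongs to $\MM^+$. In the second case $(\x,\phi(\x))\in\epi\psi$, and $(\x,t)\mapsto t-q(\x)+\eps$ belongs to $(\epi\psi)^+$ because $q\le\conv\phi$.
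\end{proof}

\section{Bounds on the size of semidefinite models}

\subsection{Small models via regularized Taylor polynomials}

Our models certify nonnegativity separately on patches of radius $h$. The exponent $d/4$ arises because a certificate of constant size is accurate to order $h^4$. For this it is essential that the constant in the next proposition does not depend on the polynomial.

\begin{prop}\label{prop:Cubic}
For each $d\ge1$ there is a constant $C_d$ with the following property. If $\kappa\ge0$, $P$ is a polynomial of degree at most three, and $P(\u)+\kappa\|\u\|^4\ge0$ on $\R^d$, then $P(\u)+C_d\kappa\|\u\|^4$ is a sum of squares of polynomials.
\end{prop}
\begin{proof}
Let $\pE$ be a linear functional on polynomials of degree at most four that is positive on nonzero squares and has $\pE1=1$. Positive multiples of such functionals are dense in the dual of the closed cone of sums of squares. So it suffices to show $\pE P+C_d\kappa\tau\ge0$, where $\tau\coloneqq\pE\|\u\|^4$. We will construct a random vector $Y$ that has the same moments as $\pE$ up to order three and satisfies $\E\|Y\|^4\le C_d\tau$. Then $\pE P=\E P(Y)\ge-\kappa\E\|Y\|^4\ge-C_d\kappa\tau$.

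Put $\bar\u\coloneqq\pE\u$ and $\z\coloneqq\u-\bar\u$. The Cauchy--Schwarz inequality for $\pE$ gives $\|\bar\u\|^2\le\pE\|\u\|^2\le\sqrt\tau$. The polynomial
\begin{align*}
8\|\u\|^4+8\|\bar\u\|^4-\|\z\|^4=4\left(\|\u\|^2-\|\bar\u\|^2\right)^2+\|\u+\bar\u\|^2\left(2\|\u\|^2+2\|\bar\u\|^2+\|\z\|^2\right)
\end{align*}
is a sum of squares, so $\pE\|\z\|^4\le16\tau$. After a rotation, $\Sb\coloneqq\pE\z\z\T$ is diagonal with entries $0<\sigma_i^2\le\sqrt\tau$. Using Cauchy--Schwarz again,
\begin{align*}
|\pE z_iz_jz_k|\le4\sqrt\tau\,\min\lrbr{\sigma_i,\sigma_j,\sigma_k}.
\end{align*}
Now apply the identity $24abc=\sum_{\delta,\delta'=\pm1}\delta\delta'(a+\delta b+\delta'c)^3$ to each triple $(i,j,k)$. It yields a decomposition $\pE\z^{\otimes3}=\sum_{l=1}^Lb_l\v_l^{\otimes3}$ with $L=4d^3$. Each $\v_l$ has the form $\e_i\pm\e_j\pm\e_k$, and with $\rho_l\coloneqq\min\lrbr{\sigma_i,\sigma_j,\sigma_k}$ we have
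\begin{align*}
|b_l|\le\rho_l\sqrt\tau,\qquad\rho_l^2\v_l\v_l\T\preceq9\Sb.
\end{align*}

Let $a_l\coloneqq\rho_l^2/(9L)$, and let $\zeta_l$ be the centered random variable supported on the two roots of $\zeta^2=(b_l/a_l)\zeta+a_l$. Its second and third moments are $a_l$ and $b_l$, and its fourth moment is $b_l^2/a_l+a_l^2\le(9L+1)\tau$. Let $Y_0$ be a centered Gaussian vector with covariance $\Sb-\sum_la_l\v_l\v_l\T\succeq0$. Take all these variables independent and set
\begin{align*}
Y\coloneqq\bar\u+Y_0+\sum_{l=1}^L\zeta_l\v_l.
\end{align*}
Central moments of orders two and three add over independent summands, so the moments of $Y$ are as required. Each summand has $L^4$-norm at most a $d$-dependent multiple of $\tau^{1/4}$, and Minkowski's inequality finishes the proof.
\end{proof}

\begin{thm}\label{thm:Upper}
The following statements hold for $\eps\in(0,1]$, with implied constants that depend on $\XX$ and on $\phi$, respectively.
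\begin{enumerate}
\item Let $\XX\subseteq\R^N$ be a nonempty compact semialgebraic set of dimension $d$. Some set $\MM\subseteq\XX^+$ with a lift of size $O(\eps^{-d/4})$ contains $\ell+\eps$ for every normalized $\ell\in\XX^+$.
\item Under Assumption~\ref{asm:Compact}, $\squad(\phi,\eps)=O(\eps^{-d/4})$, where $d\coloneqq\dim\dom\phi\le n_x$.
\end{enumerate}
In both cases, blocks of order at most $\binom{d+2}{2}$ suffice.
\end{thm}
\begin{proof}
If $d=0$, then $\XX$ is finite and $\XX^+$ is polyhedral, so let $d\ge1$. By the uniformization theorem \cite[Theorem 0.1]{BM}, $\XX$ is the image of a compact real analytic manifold of dimension $d$ under an analytic map. Cover the manifold by finitely many images of $[-1,1]^d$ under charts defined on a neighborhood of this cube, and compose with $\u\mapsto(\sin u_1,\dots,\sin u_d)$. We obtain finitely many smooth $2\pi$-periodic maps $\Phi_j\colon\R^d\to\XX$ whose images cover $\XX$.

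For an affine function $\ell$ and $\c\in\R^d$, let $P_{j,\c,\ell}$ be the cubic Taylor polynomial of $\u\mapsto\ell(\Phi_j(\c+\u))$ at $\oo$. It depends linearly on $\ell$. The fourth derivatives of the $\Phi_j$ are bounded, so there is $\kappa>0$ such that, for all $j,\c$ and all normalized $\ell$,
\begin{align}\label{eqn:Taylor}
|\ell(\Phi_j(\c+\u))-P_{j,\c,\ell}(\u)|\le\kappa\|\u\|^4\qquad\mbox{for all }\u\in\R^d.
\end{align}
Define $h$ by $(C_d+1)\kappa h^4=\eps$, and take an $h$-net $\CC$ of $[0,2\pi]^d$ with $O(h^{-d})$ points. Let $\MM_0$ consist of the normalized affine functions $\ell$ for which
\begin{align*}
P_{j,\c,\ell}(\u)+C_d\kappa\|\u\|^4\mbox{ is a sum of squares for all $j$ and all }\c\in\CC.
\end{align*}
Each of these conditions needs one Gram matrix of order $\binom{d+2}2$, so $\MM_0$ has a lift of size $O(\eps^{-d/4})$. By \eqref{eqn:Taylor} and Proposition~\ref{prop:Cubic}, $\MM_0$ contains every normalized $\ell\in\XX^+$. By \eqref{eqn:Taylor} for $\|\u\|\le h$, every member of $\MM_0$ is at least $-\eps$ on $\XX$. Hence $\MM\coloneqq\MM_0+\eps$ proves the first statement.

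For the second, let $\XX$ be the closure of $\lrbr{(\x,\x\x\T,\phi(\x))\colon\x\in\dom\phi}$. This is a compact semialgebraic set of dimension $d$. The function $\nu+\w\T\x+\x\T\Wb\x$ underestimates $\phi$ if and only if $(\x,\Xb,t)\mapsto t-\nu-\w\T\x-\Wb\bullet\Xb$ belongs to $\XX^+$. The preimage of $\MM$ under this affine correspondence is the required model.
\end{proof}

Adding the constraint $\Wb\succeq0$ gives a model consisting of convex cuts only, at an extra cost that does not depend on $\eps$.

\subsection{Sums of squares via averaging along lines}

For the lower bounds we will arrange that the function in Proposition~\ref{prop:Slack} takes the form $F(\z-\Ub\t-\v)$, where $(\t,\z)$ describes a point and $(\Ub,\v)$ describes a cut. The argument of $F$ is the offset of the point from an affine subspace. We now show that a small factorization turns $F(\om_1+\dots+\om_m)$, for short vectors $\om_i$, into a sum of squares whose terms involving many $\om_i$ at once are small.

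Fix integers $m,p\ge1$ and nonempty index sets $J_1,\dots,J_m\subseteq\irg1p$. Let $\UU_i$ be the set of vectors in $[0,1]^p$ supported on $J_i$, with its uniform probability measure. Let $\UU$ be the set of matrices $\Ub=[\u_1,\dots,\u_m]$ with $\u_i\in\UU_i$. Let $\WW_i\ni\oo$ be a finite set of vectors in $\R^p$ supported on $J_i$, and put $\WW\coloneqq\WW_1\times\dots\times\WW_m$. For $\om=(\om_1,\dots,\om_m)$ we write
\begin{align*}
\Sigma\om\coloneqq\om_1+\dots+\om_m,\qquad\supp\om\coloneqq\lrbr{i\colon\om_i\ne\oo},
\end{align*}
and $\om_S$ arises from $\om$ by setting the components outside $S$ to $\oo$. Finally, let $\ZZ\subseteq\R^p$ be a compact box that contains $\v+\Ub\t+\Sigma\om$ for all $\v\in[0,1]^p$, $\Ub\in\UU$, $\t\in[0,1]^m$ and $\om\in\WW$.

\begin{prop}\label{prop:Transfer}
Let $\theta>0$ satisfy $4\pi\|\et\|_1\le\theta^4$ for all $\et\in\bigcup_i\WW_i$. Let $F\colon\R^p\to\R$ be continuous. Suppose that $F(\z-\Ub\t-\v)$, as a function of $(\t,\z)\in[0,1]^m\times\ZZ$ and $(\Ub,\v)\in\UU\times[0,1]^p$, is $s$-factorable and at most $\Delta$. Then there are vectors $\c_\om$, $\om\in\WW$, in a Euclidean space such that, for all $\om\in\WW$,
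\begin{align*}
F(\Sigma\om)=\Big\|\sum_{S\subseteq\supp\om}\c_{\om_S}\Big\|^2,\qquad
\|\c_\om\|^2\le\theta^{2|\supp\om|}\,\Theta,\qquad\mbox{where }\Theta\coloneqq|\WW|\,\Delta\sqrt{2s\vol\ZZ}.
\end{align*}
\end{prop}
\begin{proof}
All $L^2$-norms of matrix functions refer to the Frobenius norm.

\emph{Step 1: averaging along a line.} Fix $i$. For a matrix function $\Ab\in L^2([0,1]\times\R^p)$ and $\et\in\WW_i$, define
\begin{align*}
(R_\et\Ab)(\u,\z)\coloneqq\int_0^1\Ab(t,\z+t\u+\et)\,dt,\qquad(\u,\z)\in\UU_i\times\R^p.
\end{align*}
This operator preserves positive semidefiniteness. We claim that
\begin{align}\label{eqn:Radon}
\|R_\oo\Ab\|_{L^2}\le\|\Ab\|_{L^2},\qquad\|R_\et\Ab-R_\oo\Ab\|_{L^2}\le\theta^2\|\Ab\|_{L^2}.
\end{align}
The first bound follows from Cauchy--Schwarz in $t$ and translation invariance in $\z$. For the second, take the Fourier transform in $\z$. That of $R_\et\Ab-R_\oo\Ab$ is
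\begin{align*}
\big(e^{\mathrm i\bxi\T\et}-1\big)\int_0^1e^{\mathrm it\bxi\T\u}\,\widehat\Ab(t,\bxi)\,dt.
\end{align*}
Choose $j\in J_i$ with $|\xi_j|$ maximal, so that $\xi_j\neq0$ for almost every $\bxi$. The squared modulus of the first factor is at most $2|\bxi\T\et|\le2|\xi_j|\|\et\|_1$. Integrating the squared norm of the second factor over all $u_j\in\R$, with the other entries of $\u$ fixed, gives $(2\pi/|\xi_j|)\int_0^1\|\widehat\Ab(t,\bxi)\|_F^2\,dt$ by Plancherel's theorem in $t$. The product of the two constants is $4\pi\|\et\|_1\le\theta^4$, which proves \eqref{eqn:Radon}.

\emph{Step 2: taking square roots.} For psd matrices $\Cb,\Cb'$ we have the inequality
\begin{align}\label{eqn:PS}
\|(\Cb-\Cb')^2\|_F\le\|\Cb^2-\Cb'^2\|_F
\end{align}
of Powers--St\o rmer type \cite{Ando,PS}. Indeed, let $\v$ be a unit eigenvector of $\Cb-\Cb'$ with eigenvalue $\lambda$. Then $|\v\T(\Cb^2-\Cb'^2)\v|=|\lambda|\,\v\T(\Cb+\Cb')\v\ge\lambda^2$. Squaring and summing over an orthonormal eigenbasis gives \eqref{eqn:PS}.

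Now let $\Ab$ have psd values, and define pointwise
\begin{align*}
\Db_\oo\coloneqq(R_\oo\Ab)^{1/2},\qquad\Db_\et\coloneqq\theta^{-1}\left((R_\et\Ab)^{1/2}-\Db_\oo\right)\quad\mbox{for }\et\in\WW_i\setminus\lrbr\oo.
\end{align*}
Let $\Ab'$ be the block matrix with blocks $\Ab'_{\et,\et'}\coloneqq\Db_\et\Db_{\et'}$. It is psd, and
\begin{align}\label{eqn:OneStep}
R_\oo\Ab=\Ab'_{\oo,\oo},\qquad R_\et\Ab=\Ab'_{\oo,\oo}+\theta\Ab'_{\oo,\et}+\theta\Ab'_{\et,\oo}+\theta^2\Ab'_{\et,\et}\quad\mbox{for }\et\ne\oo.
\end{align}
Moreover, $\Ab'$ and $\sum_\et\Db_\et^2$ have the same nonzero eigenvalues. By \eqref{eqn:PS} and \eqref{eqn:Radon}, each $\Db_\et^2$ has $L^2$-norm at most $\|\Ab\|_{L^2}$. Therefore
\begin{align}\label{eqn:NormStep}
\|\Ab'\|_{L^2}\le|\WW_i|\,\|\Ab\|_{L^2}.
\end{align}

\emph{Step 3: iteration.} Fix $\varrho>0$. Restrict the given factorization to the centers of sufficiently fine grids, rescale it by Proposition~\ref{prop:Rescale}, and extend it constantly to the grid cells. By uniform continuity we obtain psd step functions with
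\begin{align*}
|\Ab(\t,\z)\bullet\Bb(\Ub,\v)-F(\z-\Ub\t-\v)|\le\varrho,\qquad\|\Ab\|_{L^2}\|\Bb\|_{L^2}\le\Delta\sqrt{2s\vol\ZZ}.
\end{align*}
Extend $\Ab$ by zero to $\z\notin\ZZ$. Apply Step 2 in the variables $(t_1,\z)$, treating the others as parameters. Apply it to the result in the variables $(t_2,\z)$, and so on. After $m$ steps we have a psd function $\Ab^{(m)}(\Ub,\z)$ whose blocks are indexed by $\WW\times\WW$. By \eqref{eqn:NormStep} and Fubini's theorem, $\|\Ab^{(m)}\|_{L^2}\le|\WW|\|\Ab\|_{L^2}$. The averaging operators act entrywise, so they commute with the linear combinations of blocks in \eqref{eqn:OneStep}. Hence
\begin{align}\label{eqn:Iterated}
\int_{[0,1]^m}\Ab(\t,\v+\Ub\t+\Sigma\om)\,d\t=\sum_{S,S'\subseteq\supp\om}\theta^{|S|+|S'|}\Ab^{(m)}_{\om_S,\om_{S'}}(\Ub,\v).
\end{align}

Let $N_{\om,\om'}$ be the integral of $\Ab^{(m)}_{\om,\om'}\bullet\Bb$ over $\UU\times[0,1]^p$. These numbers form a psd matrix $\Nb$, since $\Ab^{(m)}$ and $\Bb$ are psd. By Cauchy--Schwarz, its diagonal entries are at most $\Theta$. Taking the Frobenius product of \eqref{eqn:Iterated} with $\Bb(\Ub,\v)$ and integrating gives
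\begin{align*}
\Big|F(\Sigma\om)-\sum_{S,S'\subseteq\supp\om}\theta^{|S|+|S'|}N_{\om_S,\om_{S'}}\Big|\le\varrho.
\end{align*}
Let $\varrho\to0$ along a sequence for which $\Nb$ converges. The limit is the Gram matrix of some vectors $\mathbf n_\om$, and we put $\c_\om\coloneqq\theta^{|\supp\om|}\mathbf n_\om$.
\end{proof}

\subsection{A nearly matching lower bound via quaternions}

At scale $h$, each index in $\supp\om$ contributes a factor $\theta^2=O(h^{1/2})$ in Proposition~\ref{prop:Transfer}. To match Theorem~\ref{thm:Upper} we use all $m$ of these factors. So we need a nonnegative quartic for which the terms with full support cannot be dispensed with, however large $m$ is.

Identify $\R^{16}$ with pairs of vectors $\bal,\bbe\in\Hq^2$ over the quaternions, and let
\begin{align*}
M(\bal,\bbe)\coloneqq\|\bal\|^2\|\bbe\|^2-|\bar\alpha_1\beta_1+\bar\alpha_2\beta_2|^2.
\end{align*}
This quartic form is nonzero, and it is nonnegative by the Cauchy--Schwarz inequality. It vanishes at $(\bal,\bal\lambda)$ for all $\bal\in\Hq^2$ and $\lambda\in\Hq$. We include a proof of the following known property, cf.\ \cite{GT,Sol}.

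\begin{prop}\label{prop:NoQuadric}
A complex polynomial on $\R^{16}$ of degree at most two that vanishes at all points $(\bal,\bal\lambda)$ is zero.
\end{prop}
\begin{proof}
These points form a set that is invariant under scaling $\bal$ and $\bbe$ separately by nonzero reals. Hence each bihomogeneous component vanishes on it. The components that depend only on $\bal$ or only on $\bbe$ are zero, as we see from $\lambda=1$. There remains a bilinear form $\bal\T\Bb\bbe$ in real coordinates.

Let $\Rb_\lambda$ be the matrix of right multiplication by $\lambda$ on $\Hq^2$. Then $\Bb\Rb_\lambda$ is skew-symmetric for every $\lambda$, and in particular so is $\Bb$. For the imaginary units, $\Rb_i,\Rb_j,\Rb_k$ are skew-symmetric as well, so $\Bb$ anticommutes with all three. But then $\Bb$ also commutes with the invertible matrix $\Rb_k=\Rb_j\Rb_i$. Thus $\Bb$ is zero.
\end{proof}

For a map $g$ of $\om=(\om_1,\dots,\om_m)$, define the mixed difference
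\begin{align*}
\partial g(\om)\coloneqq\sum_{S\subseteq\irg1m}(-1)^{m-|S|}g(\om_S).
\end{align*}

\begin{prop}\label{prop:FullDegree}
For each $m\ge1$ there are a finite set $\WW_0\subseteq\Q^{16}$ containing $\oo$ and a number $\delta>0$ with the following property. If a map $g$ from $\WW_0^m$ to a Euclidean space satisfies $\big|\|g(\om)\|^2-M(\Sigma\om)\big|\le\delta$ for all $\om$, then $\|\partial g(\om)\|\ge\delta$ for some $\om$.
\end{prop}
\begin{proof}
Suppose not, and write $G\coloneqq\Q^{16}$. We work with Hermitian psd kernels $K$ on $G^m$ in the topology of pointwise convergence. Each has the form $K(\om,\om')=\langle g(\om),g(\om')\rangle$ for a map $g$ into a complex Hilbert space.

\emph{Step 1: an exact and invariant solution.} Exhaust $G$ by finite sets, let $\delta\to0$, and pick a counterexample for each pair. Their Gram kernels are pointwise bounded, so a subsequence converges. The limit belongs to a map $g$ on $G^m$ with $\|g(\om)\|^2=M(\Sigma\om)$ and $\partial g=0$. The second equation expresses $g$ as a sum of maps each of which ignores at least one of the $m$ arguments. Therefore
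\begin{align}\label{eqn:Mixed}
\prod_{i=1}^m(T_{i,\et_i}-1)\,g=0\qquad\mbox{for all }\et_1,\dots,\et_m\in G,
\end{align}
where $T_{i,\et}$ translates the $i$-th argument by $\et$. These are linear conditions on the kernel.

The psd kernels with diagonal $M(\Sigma\om)$ that satisfy \eqref{eqn:Mixed} thus form a nonempty compact convex set. The abelian group $\Gamma\coloneqq\lrbr{\bm\tau\in G^m\colon\Sigma\bm\tau=\oo}$ acts on it by translating both arguments. The Markov--Kakutani theorem provides a fixed point $K_0$.

\emph{Step 2: reduction to characters.} Let $\CC$ be the convex cone of $\Gamma$-invariant psd kernels that satisfy \eqref{eqn:Mixed} and have $K(\om,\om)=0$ whenever $M(\Sigma\om)=0$. For $K\in\CC$, the diagonal has the form $K(\om,\om)=k(\Sigma\om)$. Enumerate the cosets of $\Z^{16}$ in $G$, and put $a_\et\coloneqq2^{-j}(1+\|\et\|)^{-21}$ for $\et$ in the $j$-th coset. Define
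\begin{align*}
\Psi(K)\coloneqq\sum_{\et\in G}a_\et k(\et).
\end{align*}
This functional is additive and lower semicontinuous, and it vanishes only at zero. We have $0<\Psi(K_0)<\infty$ because $21-4>16$. The set $\lrbr{K\in\CC\colon\Psi(K)\le1}$ is compact and convex, so by the Krein--Milman theorem it has a nonzero extreme point $K$. Then $\Psi(K)=1$. If $K=K_1+K_2$ with nonzero $K_1,K_2\in\CC$, then $K$ is a convex combination of the kernels $K_i/\Psi(K_i)$, so both summands are multiples of $K$.

Represent $K$ by a map $g$ whose values span a dense subspace. By invariance, $V_{\bm\tau}g(\om)\coloneqq g(\om+\bm\tau)$ defines commuting unitary operators for $\bm\tau\in\Gamma$. Let $0\preceq E\preceq I$ be an operator commuting with all of them. The kernels of $E^{1/2}g$ and $(I-E)^{1/2}g$ lie in $\CC$ and add up to $K$, so $E$ is scalar. Taking $E=(2I+\zeta V_{\bm\tau}+\bar\zeta V_{\bm\tau}^*)/4$ with $\zeta\in\lrbr{1,\mathrm i}$ shows that each $V_{\bm\tau}$ is scalar.

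Since $\om-(\oo,\dots,\oo,\Sigma\om)\in\Gamma$, there are unitary characters $\chi_1,\dots,\chi_m$ of $G$, with $\chi_m=1$, such that
\begin{align*}
g(\om)=\chi_1(\om_1)\cdots\chi_m(\om_m)\,g(\oo,\dots,\oo,\Sigma\om).
\end{align*}
Let $\gamma\colon G\to\mathbb C$ be a coordinate of $g(\oo,\dots,\oo,\cdot)$ in an orthonormal basis, chosen so that $\gamma\not\equiv0$. It vanishes at all rational zeros of $M$. Writing $T_\et$ for translation on $G$, we also have
\begin{align}\label{eqn:Scalar}
\sum_{\et\in G}a_\et|\gamma(\et)|^2<\infty,\qquad\prod_{i=1}^m\big(\chi_i(\et_i)T_{\et_i}-1\big)\gamma=0\quad\mbox{for all }\et_1,\dots,\et_m\in G.
\end{align}

\emph{Step 3: $\gamma$ is an exponential polynomial of degree at most two.} Consider the group algebra $\mathbb C[G]$, which is spanned by the $T_\et$. For a character $\chi$, the elements $\chi(\et)T_\et-1$ span the kernel $\mathfrak m_\chi$ of the homomorphism $T_\et\mapsto\overline{\chi(\et)}$. Distinct characters give distinct maximal ideals. Let $\chi$ run over the distinct members of $\lrbr{\chi_1,\dots,\chi_m}$. By \eqref{eqn:Scalar}, the ideal $\prod_\chi\mathfrak m_\chi^m$ annihilates $\gamma$. The Chinese remainder theorem gives
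\begin{align}\label{eqn:CRT}
1=\sum_\chi e_\chi\qquad\mbox{with }e_\chi\in\prod_{\chi'\ne\chi}\mathfrak m_{\chi'}^m.
\end{align}
Thus $\gamma=\sum_\chi\gamma_\chi$, where $\gamma_\chi\coloneqq e_\chi\gamma$ is annihilated by $\mathfrak m_\chi^m$.

Equivalently, all differences of order $m$ of $P_\chi\coloneqq\chi\gamma_\chi$ vanish. By Newton interpolation, $P_\chi$ agrees with a polynomial on each lattice $\frac1N\Z^{16}$. These polynomials coincide on $\Z^{16}$, so $P_\chi$ is a single polynomial on $G$. As $\gamma_\chi$ is a finite linear combination of translates of $\gamma$, the first part of \eqref{eqn:Scalar} implies
\begin{align*}
\sum_{\et\in\Z^{16}}(1+\|\et\|)^{-21}|P_\chi(\et)|^2<\infty.
\end{align*}
A polynomial of degree at least three has modulus at least a positive multiple of $\|\et\|^3$ far out in some open cone. For it the series would diverge, since $21-6<16$. Hence $\deg P_\chi\le2$.

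\emph{Step 4: contradiction.} For a rational quaternion $\lambda$, consider the subgroup $G_\lambda\coloneqq\lrbr{(\bal,\bal\lambda)\colon\bal\in\Q^8}$. For $\lambda\ne\lambda'$, the two eight-dimensional $\Q$-subspaces meet only in $\oo$, so $G_\lambda+G_{\lambda'}=G$. Two distinct characters can therefore agree on at most one $G_\lambda$. So for all but finitely many $\lambda$, our characters remain distinct on $G_\lambda$.

Fix such a $\lambda$, and choose elements $e'_\chi$ as in \eqref{eqn:CRT} for the group $G_\lambda$. On $G_\lambda$, the element $e'_\chi$ annihilates $\gamma_{\chi'}$ for $\chi'\ne\chi$, and consequently it fixes $\gamma_\chi$. Since $\gamma$ vanishes on $G_\lambda$, so does each $\gamma_\chi$. Thus $P_\chi(\bal,\bal\lambda)=0$ for all rational $\bal$ and all but finitely many rational $\lambda$, and by continuity for all $\bal$ and $\lambda$. Proposition~\ref{prop:NoQuadric} gives $P_\chi=0$ for every $\chi$, which contradicts $\gamma\not\equiv0$.
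\end{proof}

We can now define the instance. Index the first-stage variables $x_\mu$ by the nonconstant monomials $\mu$ of degree at most four in $d$ variables, and let
\begin{align*}
\VV_d\coloneqq\lrbr{\x\in[-1,1]^{n_x}\colon x_{\mu\mu'}=x_\mu x_{\mu'}\mbox{ whenever }\deg(\mu\mu')\le4}=\lrbr{(\mu(\a))_\mu\colon\a\in[-1,1]^d}.
\end{align*}
With $\FF=\VV_d\times\lrbr0$ and $f=0$, the function $\phi$ is zero on $\VV_d$ and $+\infty$ elsewhere. Assumption~\ref{asm:Compact} holds and $\dim\dom\phi=d$.

\begin{thm}\label{thm:Sharp}
For each $d>24$ there are constants $c,C>0$, depending on $d$, such that this instance satisfies, for all sufficiently small $\eps>0$,
\begin{align*}
c\,\eps^{6-d/4}\le\saff(\phi,\eps)\le\squad(\phi,\eps)\le C\,\eps^{-d/4}.
\end{align*}
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:Upper}. In the rest of the proof, all constants depend only on $d$. Let $m\coloneqq d-16$, $p\coloneqq16$, $J_i\coloneqq\irg1{16}$ and $\ZZ\coloneqq[-m-2,m+2]^{16}$. Write $\a=(\t,\z/(m+2))$.

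For $\Ub\in\UU$ and $\v\in[0,1]^{16}$, the polynomial $\kappa M(\z-\Ub\t-\v)$ in $\a$ is nonnegative and has degree at most four. For a suitable constant $\kappa>0$, its coefficients lie in $[-1,1]$. Replacing each monomial $\mu$ by $x_\mu$ and changing the sign gives a normalized affine underestimator of $\phi$. With $s\coloneqq\saff(\phi,\eps)+1$ and $F\coloneqq\kappa M+\eps$, Proposition~\ref{prop:Slack} shows that $F(\z-\Ub\t-\v)$ is $s$-factorable. For $\eps\le1$ it is bounded by a constant.

Take $\WW_0$ and $\delta$ from Proposition~\ref{prop:FullDegree}, define $h$ by $\eps=\kappa\delta h^4$, and put $\WW_i\coloneqq h\WW_0$. For small $\eps$, the box $\ZZ$ is large enough, and Proposition~\ref{prop:Transfer} applies with $\theta^4=O(h)$ and $\Theta=O(\sqrt s)$. For $\om\in\WW_0^m$ define
\begin{align*}
g(\om)\coloneqq\frac1{\sqrt\kappa\,h^2}\sum_{S\subseteq\supp\om}\c_{h\om_S}.
\end{align*}
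By homogeneity of $M$, we have $\|g(\om)\|^2=M(\Sigma\om)+\delta$. By M\"obius inversion, $\partial g(\om)=\c_{h\om}/(\sqrt\kappa h^2)$ if $\supp\om=\irg1m$, and $\partial g(\om)$ is zero otherwise. Proposition~\ref{prop:FullDegree} therefore yields an $\om$ of full support with
\begin{align*}
\kappa\delta^2h^4\le\|\c_{h\om}\|^2\le\theta^{2m}\Theta=O\big(h^{m/2}\sqrt s\big).
\end{align*}
Hence $s=\Omega(h^{8-m})=\Omega(\eps^{6-d/4})$. Since this tends to infinity, the same holds for $s-1$.
\end{proof}

\subsection{Bounds in the number of variables via parity constraints}

The set $\VV_d$ lies in a space whose dimension has order $d^4$. An exponent that is linear in $n_x$ requires a sparse quartic. We build one from the following theorem of Grigoriev \cite{Gri} and Schoenebeck \cite{Scb}. Here $\bsi^S\coloneqq\prod_{i\in S}\sigma_i$.

\begin{thm}\label{thm:XOR}
There are an integer $D\ge1$ and a number $\beta>0$ such that, for every sufficiently large $m$, there is a list of $Dm$ three-element sets $I\subseteq\irg1m$ with signs $b_I\in\lrbr{\pm1}$ and the following properties.
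\begin{enumerate}
\item $\sum_Ib_I\bsi^I\le Dm/2$ for all $\bsi\in\lrbr{\pm1}^m$.
\item Some linear functional $\pE$ on the real functions on $\lrbr{\pm1}^m$ satisfies $\pE1=1$, $\pE[b_I\bsi^I]=1$ for all $I$ in the list, $|\pE\bsi^S|\le1$ for all $S\subseteq\irg1m$, and $\pE g^2\ge0$ for all polynomials $g$ of degree at most $\beta m$.
\end{enumerate}
\end{thm}

The moments constructed in these references are $0$ or $\pm1$, and we set those of higher degree to zero. Expanding a function $g$ in the monomials $\bsi^S$ shows that $|\pE g|\le2^m\max|g|$.

\begin{thm}\label{thm:Linking}
There are absolute constants $c,\eps_0>0$ such that, for every sufficiently large $n_x$, there are optimal value functions $\phi$ and $\phi_c$ with domain $[-1,1]^{n_x}$ and the following properties. Both come from QCQPs with $O(n_x)$ variables and constraints that satisfy Assumption~\ref{asm:Compact}, and for all $0<\eps\le\eps_0$:
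\begin{enumerate}
\item $\saff(\phi,\eps)\ge\eps^{-cn_x}$.
\item If $\conv\phi-\eps\le\psi\le\phi$ on $\R^{n_x}$, then every lift of $\epi\psi$ has size at least $\eps^{-cn_x}$.
\item The QCQP defining $\phi_c$ is jointly convex, and the set of all affine underestimators of $\phi_c$ has a lift of size $O(n_x)$. Nevertheless, $\scvx(\phi_c,\eps)\ge\eps^{-cn_x}$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $m\coloneqq\lfloor n_x/(2+209D)\rfloor$, and take the list from Theorem~\ref{thm:XOR}. All constants below are absolute.

\emph{The instance.} The first-stage variables range over $[-1,1]$. There are $2m$ variables $\a=(\a',\a'')$. For each $I$ in the list, and each of the $209$ nonconstant monomials $\mu$ of degree at most four in the six variables $a_i',a_i''$, $i\in I$, there is a variable $x_{I,\mu}$. Any remaining variables are unused. For each $\mu$ of degree at least two, fix a factorization $\mu=\mu'\mu''$ into nonconstant monomials. On $[-1,1]^{n_x}$ define
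\begin{align*}
\phi(\x)\coloneqq\frac1{209}\sum_{I,\mu}|r_{I,\mu}|,\qquad
r_{I,\mu}\coloneqq
\begin{cases}
x_{I,\mu}-\mu(\a)&\mbox{if }\deg\mu=1,\\
x_{I,\mu}-x_{I,\mu'}x_{I,\mu''}&\mbox{otherwise.}
\end{cases}
\end{align*}
This is the minimum of $\e\T\y/209$ subject to $\pm r_{I,\mu}\le y_{I,\mu}\le2$. The factorization tree of a monomial has at most seven nodes, and all factors lie in $[-1,1]$. Hence $|x_{I,\mu}-\mu(\a)|\le7\sum_{\tilde\mu}|r_{I,\tilde\mu}|$, so that
\begin{align}\label{eqn:ErrorBound}
\sum_{I,\mu}|x_{I,\mu}-\mu(\a)|\le7\cdot209^2\,\phi(\x).
\end{align}

\emph{The cuts.} Consider the quartic
\begin{align*}
P(\et)\coloneqq\sum_I\Big(\frac34-b_I\et^I+49\sum_{i\in I}(\eta_i^2-1)^2\Big),\qquad\et\in\R^m.
\end{align*}
To see that it is nonnegative, let $\bsi\in\lrbr{\pm1}^m$ be a sign vector of $\et$, fix $I$, and put $\rho\coloneqq\max_{i\in I}|\eta_i-\sigma_i|$. Then
\begin{align*}
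|\et^I-\bsi^I|\le(1+\rho)^3-1\le7\max\lrbr{\rho,\rho^3}\le\frac14+49\max\lrbr{\rho^2,\rho^4}\le\frac14+49\sum_{i\in I}(\eta_i^2-1)^2.
\end{align*}
Thus $P(\et)\ge\sum_I(\frac12-b_I\bsi^I)\ge0$. On the other hand, the restriction of $P$ to $\lrbr{\pm1}^m$ has $\pE P=-Dm/4$.

Let $p\coloneqq m$, $J_i\coloneqq\lrbr i$ and $\ZZ\coloneqq[0,3]^m$, so that the matrices in $\UU$ are diagonal. Write $\t=\a'$ and $\z=3\a''$. For $0<h\le1/2$, $\Ub\in\UU$ and $\v\in[0,1]^m$, expanding each summand of $P$ gives
\begin{align*}
h^4P\big((\z-\Ub\t-\v)/h-\e\big)=k_0+\sum_{I,\mu}k_{I,\mu}\,\mu(\a),
\end{align*}
where the $|k_{I,\mu}|$ are bounded by a constant. By \eqref{eqn:ErrorBound} and $P\ge0$, there is a constant $\kappa>0$ such that
\begin{align*}
q_{\Ub,\v}(\x)\coloneqq-\kappa\Big(k_0+\sum_{I,\mu}k_{I,\mu}x_{I,\mu}\Big)
\end{align*}
is a normalized affine underestimator of $\phi$. At the points with $x_{I,\mu}=\mu(\a)$ for all $I,\mu$, we have $\phi(\x)=0$ and
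\begin{align}\label{eqn:HardSlack}
\phi(\x)-q_{\Ub,\v}(\x)+\eps=F(\z-\Ub\t-\v),\qquad\mbox{where }F(\et)\coloneqq\kappa h^4P(\et/h-\e)+\eps.
\end{align}

\emph{The lower bound.} Define $h$ by $\kappa h^4=8\eps$, and put $\WW_i\coloneqq\lrbr{\oo,2h\e_i}$ and $\theta\coloneqq(8\pi h)^{1/4}=O(\eps^{1/16})$. For small $\eps_0$ we have $h\le1/2$ and $\theta\le1$. Suppose that \eqref{eqn:HardSlack} is $s$-factorable. It is bounded by $O(m)$, so Proposition~\ref{prop:Transfer} applies with $\Theta\le C_1^m\sqrt s$ for a constant $C_1$.

Index the vectors $\c_\om$ by their supports, and substitute $\bsi=\Sigma\om/h-\e$. We obtain, for all $\bsi\in\lrbr{\pm1}^m$,
\begin{align*}
8\eps P(\bsi)+\eps=\|g(\bsi)\|^2,\qquad g(\bsi)\coloneqq\sum_{S\subseteq\irg1m}\c_S\prod_{i\in S}\frac{1+\sigma_i}2,\qquad\|\c_S\|\le\theta^{|S|}\sqrt\Theta.
\end{align*}
Let $g_0$ be the part of the sum with $|S|\le\beta m$. Then $\pE\|g_0\|^2\ge0$, whereas $\pE\|g\|^2=(1-2Dm)\eps\le-\eps$. Pointwise, $\|g\|$ and $\|g_0\|$ are at most $2^m\sqrt\Theta$, and $\|g-g_0\|\le2^m\theta^{\beta m}\sqrt\Theta$. Consequently,
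\begin{align*}
\eps\le\pE\left(\|g_0\|^2-\|g\|^2\right)\le2\cdot8^m\,\theta^{\beta m}\,\Theta.
\end{align*}
This gives $s\ge C_2^{-m}\eps^{2-\beta m/8}$ for a constant $C_2$. If $m\ge64/\beta$ and $\eps_0^{-\beta/32}\ge2C_2$, then $s\ge2^m\eps^{-\beta m/16}$. Hence $s-1\ge\eps^{-cn_x}$ for a constant $c>0$. The first two statements now follow from Proposition~\ref{prop:Slack}.

\emph{The convex instance.} Let
\begin{align*}
\phi_c\coloneqq\phi+q_0,\qquad q_0(\x)\coloneqq\frac1{418}\sum_I\sum_{\deg\mu\ge2}\big(x_{I,\mu'}^2+x_{I,\mu''}^2\big).
\end{align*}
We have the identity
\begin{align*}
|x-x'x''|+\tfrac12(x'^2+x''^2)=\max\lrbr{x+\tfrac12(x'-x'')^2,\ -x+\tfrac12(x'+x'')^2}.
\end{align*}
So $\phi_c$ is the minimum of $\e\T\y/209$, where each $y_{I,\mu}$ is at most $3$ and is bounded below by two convex quadratic functions. Each of these constraints needs a block of order at most two. Thus $\epi\phi_c$ has a lift of size $O(n_x)$, and by Proposition~\ref{prop:Factor} so does the set of affine underestimators.

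The functions $q_{\Ub,\v}+q_0$ are normalized convex quadratic underestimators of $\phi_c$, and $\phi_c-(q_{\Ub,\v}+q_0)=\phi-q_{\Ub,\v}$. By Proposition~\ref{prop:Slack}, the function \eqref{eqn:HardSlack} is $(\scvx(\phi_c,\eps)+1)$-factorable, and the lower bound applies again.
\end{proof}

\begin{rem}
This instance separates the two parametrizations of \cite{GB}. Once $\x$ and $\x\x\T$ are given as parameters, $\phi(\x)$ is exactly the value of a linear program of size $O(n_x)$. With $\x$ as the only parameter, approximating $\conv\phi$ within $\eps$ takes size $\eps^{-cn_x}$.
\end{rem}

\section{An application example}

We apply the results to the question behind \cite{Sch}, namely how well semidefinite programs describe convex hulls of semialgebraic sets. Let $\BB$ be the unit ball of the $\ell_1$-norm. For a compact set $\XX$, let $s(\XX,\eps)$ be the least size of a lift of a set $\EE$ with $\conv\XX\subseteq\EE\subseteq\conv\XX+\eps\BB$. Note that $\conv\VV_d$ is the set of moment vectors, up to order four, of probability measures on $[-1,1]^d$.

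\begin{cor}\label{cor:Hulls}
The following statements hold.
\begin{enumerate}
\item Every nonempty compact semialgebraic set $\XX$ of dimension $d$ has $s(\XX,\eps)=O(\eps^{-d/4})$ as $\eps\to0$.
\item For each fixed $d>24$, we have $s(\VV_d,\eps)=\Omega(\eps^{6-d/4})$ as $\eps\to0$.
\item For every sufficiently large $n$, some compact semialgebraic set $\XX\subseteq[-1,1]^n$ has $s(\XX,\eps)\ge\eps^{-cn}$ for all $0<\eps\le\eps_0$, with the constants of Theorem~\ref{thm:Linking}.
\end{enumerate}
\end{cor}
\begin{proof}
Take $\MM$ from Theorem~\ref{thm:Upper}, and let $\EE\coloneqq\lrbr{\p\colon\ell(\p)\ge0\mbox{ for all }\ell\in\MM}$. This set contains $\conv\XX$. It is an affine preimage of $\MM^+$, so it has a lift of size $O(\eps^{-d/4})$ by Proposition~\ref{prop:Factor}. If $\p\notin\conv\XX+\eps\BB$, separation gives a normalized $\ell\in\XX^+$ with $\ell(\p)<-\eps$. Since $\ell+\eps\in\MM$, we get $\p\notin\EE$. This proves the first statement.

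For the other two, let $\XX$ be the zero set of the function $\phi$ in Theorem~\ref{thm:Sharp} or in Theorem~\ref{thm:Linking}. Let $\EE$ attain $s(\XX,\eps)$. Every normalized affine underestimator $q$ satisfies $\eps-q\in\EE^+$. By Proposition~\ref{prop:Factor}, the function $\phi(\x)-q(\x)+\eps$, restricted to $\x\in\XX$, is $(s(\XX,\eps)+1)$-factorable. Both lower bound proofs use only points of $\XX$, so they apply unchanged.
\end{proof}

\section*{Conclusion and future research}

For a compact QCQP whose optimal value function has a $d$-dimensional domain, the set-copositive description of the normalized cuts can be replaced, up to an error $\eps$, by a semidefinite one of size $O(\eps^{-d/4})$. No construction improves the worst-case exponent by more than six. Convex quadratic cuts can require an exponent linear in the number of variables, even when the QCQP is convex.

Three questions remain. First, the constant in Theorem~\ref{thm:Upper} depends on a parametrization of the graph of $\phi$, and we have not bounded the cost of finding one. Second, in terms of $n_x$ we have located the worst-case exponent only between $cn_x$ and $n_x/4$. Third, if size is measured by total matrix order, our bounds place the exponent between $d/8-3$ and $d/4$. Closing that gap would tell whether a few large blocks can outperform many small ones in this measure.

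\begin{thebibliography}{99}

\bibitem{Ando} T.~Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. \emph{Mathematische Zeitschrift}, 197:403--409, 1988.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26(2):193--205, 2001.

\bibitem{BM} E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.

\bibitem{BKT} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Mathematical Programming}, 153:179--199, 2015.

\bibitem{Dud} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.

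\bibitem{BI} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}. arXiv:2612.35578, 2026.

\bibitem{Faw} H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575, 2019.

\bibitem{FP} C.~Fefferman and D.~H. Phong. On positivity of pseudo-differential operators. \emph{Proceedings of the National Academy of Sciences}, 75:4673--4674, 1978.

\bibitem{GB} M.~Gabl and I.~M. Bomze. Finding quadratic underestimators for optimal value functions of nonconvex all-quadratic problems via copositive optimization. arXiv:2409.20355, 2024.

\bibitem{GT} J.~Ge and Z.~Tang. Isoparametric polynomials and sums of squares. \emph{International Mathematics Research Notices}, 2023.

\bibitem{GHR} S.~Gharibian, C.~Hecht, and D.~Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033, 2026.

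\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38(2):248--264, 2013.

\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259:613--622, 2001.

\bibitem{KL} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{KMR} P.~K. Kothari, R.~Meka, and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{Proceedings of STOC}, 2017.

\bibitem{LS} M.~Laurent and L.~Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optimization Letters}, 17:515--530, 2023.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proceedings of STOC}, 2015.

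\bibitem{PS} R.~T. Powers and E.~St\o rmer. Free states of the canonical anticommutation relations. \emph{Communications in Mathematical Physics}, 16:1--33, 1970.

\bibitem{Sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM Journal on Applied Algebra and Geometry}, 2(1):26--44, 2018.

\bibitem{Scb} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{Proceedings of FOCS}, 2008.

\bibitem{Sol} B.~Solomon. Quartic isoparametric hypersurfaces and quadratic forms. \emph{Mathematische Annalen}, 293:387--398, 1992.

\bibitem{ZC} W.~Zhu and C.~Cartis. Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. Preprint, 2026.

\end{thebibliography}

\end{document}
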